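# Exact Hyperspectral Anomaly Separation from Smooth Low Rank Backgrounds up to the Sharp Local Density 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic guarantees for separating anomalies from an incoherent background of rank $r$ allow a fraction $O(1/r)$ of anomalous pixels. Recent hyperspectral models add a smoothness prior on the background or its dictionary, and we ask how much such a prior can achieve. We assume that every vector $u$ in the column and row spaces of the background's Fourier slices satisfies $\|Du\|\le\omega\|u\|$, where $D$ is the difference matrix. Each $h\times h$ patch may contain $d$ anomalous pixels per row and per column, with arbitrary positions and spectra. If $h\omega\le(1-4d/h)/96$, an algorithm that alternates between patchwise decoding and dictionary learning converges linearly from zero to the true background and is stable under noise. Its iterations take polynomial time. The guarantee does not depend on the rank, which may be proportional to the image side $n$, on the number of bands, or on the condition number. No method can succeed on this class if $d/h\ge1/4$ or if $\omega\ge\pi/(d+1)$. Finally, on an explicit family of scenes with fixed $d/h<1/4$, the algorithm succeeds up to rank of order $n/h$. On this family convex correlated total variation succeeds up to order $\sqrt{n/h}$, beyond which it, its concave variants, and the dictionary model of Yu and Bai all fail.

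**Key words.** hyperspectral anomaly detection, dictionary learning, correlated total variation, exact recovery, sharp threshold

**MSC codes.** 15A69, 65K05, 68U10

## 1. Introduction

A hyperspectral image (HSI) records a spectrum at every pixel. Hyperspectral anomaly detection (HAD) looks for pixels that do not belong to the background, without knowing the spectra of the targets. Statistical detectors such as RX [15] fit a distribution to the background. Decomposition and representation methods instead split the image into a structured background and a sparse remainder.

Decomposition methods rest on robust principal component analysis (RPCA). A constant fraction of randomly placed errors can be removed exactly [3]. When the positions are arbitrary, the tolerated fraction per row and column is of order $1/(\mu r)$, where $r$ is the rank and $\mu$ the incoherence [4, 8, 13]. This order cannot be improved under incoherence alone. A deterministic tensor analysis is given in [16], and corruption of entire spectra is considered in [1].

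Representation methods write the background as a product $\mathcal A*\mathcal L$ of a dictionary and a coefficient tensor. The dictionary was originally built in advance [20]. Yu and Bai [21] proposed to learn it together with the anomalies. Their generalized nonconvex background representation learning (GNBRL) model penalizes concave functions of the singular values of the dictionary's gradients, and they refine its output on patches. Related factorization models appear in [22, 23].

The gradient penalty comes from correlated total variation (CTV) [14] and its tensor version t-CTV [19], whose exact recovery theorems assume randomly placed errors. Smoothness has also been combined with low rank in noisy matrix completion [10], and in RPCA with known interpolation spaces [7].

These works leave two questions open. First, they do not show that smoothness of unknown singular subspaces allows more arbitrarily placed anomalies than low rank alone. Second, they do not give a joint dictionary and anomaly iteration that provably finds the truth. The error bound of [21, Theorem 3.10] is proportional to the size of the true anomaly tensor, and the convergence result there concerns Karush–Kuhn–Tucker points.

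We answer both questions for backgrounds whose singular subspaces have roughness at most $\omega$ (Definition 3.1), and for anomalies with at most $d$ pixels in each row and column of each $h\times h$ patch. The contributions are as follows.

1. If $h\omega\le(1-4d/h)/96$, a dictionary learning algorithm converges linearly from zero to the true background and is stable under arbitrary noise (Theorem 4.4). Every local density below $1/4$ is thus tolerated, even at rank proportional to the image side.
2. Recovery is impossible when $d/h\ge1/4$, however small $\omega>0$ is, and also when $\omega\ge\pi/(d+1)$ (Theorem 3.5). The density threshold is therefore exact. For fixed density, the smoothness requirement has the optimal order.
3. Convex t-CTV also reaches every density below $1/4$, under a stronger smoothness condition that involves the rank (Theorem 5.1). An explicit family shows that tensor RPCA, t-CTV, and GNBRL cannot cover the range of the new algorithm, whatever concave penalties and weights are chosen (Theorem 5.2).

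The algorithm joins two classical ideas. One is the robust additive fit of a two-way table, which goes back to Tukey [18]. Its $\ell_1$ identifiability was studied by Terbeck and Davies [17], and the fraction $1/4$ also occurs in robust synchronization [12]. The other is the prediction of one block of a low rank matrix from the other three by a truncated Schur complement formula [2]. Our observation is that, after block averaging, each procedure supplies exactly the blocks that the other needs, and that smoothness makes their composition contract the error.

Section 2 fixes notation. Section 3 presents the model and its limits. Section 4 gives the algorithm and its analysis. Section 5 treats penalized models, and section 6 concludes.

## 2. Preliminaries on tensors

Images are real tensors of size $n\times n\times m$, and $[n]=\{1,\dots,n\}$. The spectrum, or tube, at pixel $(i,j)$ is $\mathcal X_{ij}\in\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $M^\dagger$ for the pseudoinverse, and
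$$\|\mathcal X\|_{F,1}=\sum_{i,j}\|\mathcal X_{ij}\|.$$

The Fourier slices $\bar X^{(k)}$, $k\in[m]$, are the frontal slices after a discrete Fourier transform of every tube. Thus $\|\mathcal X\|_F^2=\frac1m\sum_k\|\bar X^{(k)}\|_F^2$.

**Definition 2.1** (see [9, 11]). The t-product $\mathcal A*\mathcal L$ has Fourier slices $\bar A^{(k)}\bar L^{(k)}$. The tubal rank of $\mathcal X$ is $\max_k\operatorname{rank}\bar X^{(k)}$. Its tensor nuclear norm is $\|\mathcal X\|_{TNN}=\frac1m\sum_k\|\bar X^{(k)}\|_*$.

All slicewise constructions below commute with complex conjugation, so they produce real tensors. For real matrices $M,M'$, the tensor $M\mathcal XM'$ is obtained by multiplying every frontal slice, or equivalently every Fourier slice.

Let $(Du)_i=u_{i+1}-u_i$ for $i<n$ and $(Du)_n=0$. The spatial gradients are $\nabla_1\mathcal X=D\mathcal X$ and $\nabla_2\mathcal X=\mathcal XD^T$. The operator $\nabla_3$ takes the same differences along tubes. The singular values of $D$ are $2\sin(\pi j/2n)$, $0\le j<n$.

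We use the finite dimensional form of Douglas's lemma [6].

**Lemma 2.2.** *If $\|Mx\|\le c\|Nx\|$ for all $x$, then $T=MN^\dagger$ satisfies $TN=M$ and $\|T\|\le c$.*

*Proof.* The inclusion $\ker N\subseteq\ker M$ gives $MN^\dagger N=M$. Also $\|MN^\dagger y\|\le c\|NN^\dagger y\|\le c\|y\|$. ∎

## 3. A smooth dictionary model for HAD

### 3.1. Model with dictionary constraint

Fix $\omega>0$ and integers $1\le d\le h$, where $h\ge2$ divides $n$. Put
$$K=n/h,\qquad \rho=d/h,\qquad \varepsilon=1-4\rho .$$
Split $[n]$ into $K$ consecutive intervals of length $h$. A *patch* is a product of two such intervals.

**Definition 3.1.** A tensor $\mathcal B$ is *$\omega$-smooth* if $\|Du\|\le\omega\|u\|$ whenever $u$ lies in the column space of $\bar B^{(k)}$ or of $(\bar B^{(k)})^H$ for some $k$.

**Definition 3.2.** A tensor $\mathcal S$ is *$(d,h)$-sparse* if every row and every column of every patch contains at most $d$ nonzero tubes.

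A pair $(\mathcal B,\mathcal S)$ with these two properties is called *admissible*. We observe
$$\mathcal X=\mathcal B^\natural+\mathcal S^\natural+\mathcal N,\tag{3.1}$$
where $(\mathcal B^\natural,\mathcal S^\natural)$ is admissible. The arbitrary tensor $\mathcal N$ contains noise and model error.

A product $\mathcal A*\mathcal L$ is $\omega$-smooth if, in each Fourier slice, all combinations of columns of $\mathcal A$ and all combinations of rows of $\mathcal L$ obey the gradient bound. Definition 3.1 is thus a dictionary constraint that is invariant under rescaling of the factors.

**Remark 3.3.** The subspaces are unknown and may differ between slices. Three examples show what is allowed.

- The span of the first $\lfloor\omega n/\pi\rfloor+1$ discrete cosine vectors qualifies, so the rank can be proportional to $n$.
- Edges are allowed. Vectors that are constant on the pieces of an unknown partition into intervals of length at least $\ell$ qualify with $\omega=2/\sqrt\ell$.
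- If a subspace qualifies with $\omega$ and $\|M\|\le\theta<1$, its image under $I+M$ qualifies with $(\omega+2\theta)/(1-\theta)$.

By the last example, the class lies in no proper linear subspace. This separates the problem from the correction of sparse errors in a known band limited space [5].

### 3.2. Coarse and fine components

Let $E$ be the orthogonal projection that averages a vector over each interval, and let $F=I-E$. Every tensor has the orthogonal decomposition
$$\mathcal B=E\mathcal BE+F\mathcal BE+E\mathcal BF+F\mathcal BF .$$
We call $F\mathcal BF$ the *interaction* and $\mathsf P\mathcal B=\mathcal B-F\mathcal BF$ the *additive part*. A tensor $\mathcal Y$ is *additive* if $F\mathcal YF=0$. Equivalently, on each patch it has the form $\mathcal Y_{ij}=x_i+y_j$, with vectors $x_i,y_j\in\mathbb R^m$ that depend on the patch.

**Lemma 3.4.** *Let $B$ be a Fourier slice of an $\omega$-smooth tensor, and let $h\omega\le\tau\le1$. There are matrices $T,T'$ of norm at most $\tau$ such that*
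$$FB=TEB,\qquad BF=BET'.\tag{3.2}$$

*Proof.* On an interval of length $h$, the smallest nonzero singular value of the difference matrix is $2\sin(\pi/2h)\ge2/h$. For $u$ in the column space of $B$, it follows that $\|Fu\|\le\frac h2\|Du\|\le\frac\tau2\|u\|$. Hence $\|Eu\|\ge\frac12\|u\|$ and $\|Fu\|\le\tau\|Eu\|$. Apply Lemma 2.2 to $FB$ and $EB$. The same argument for $B^H$ gives $T'$. ∎

### 3.3. Limits of recovery and error bound

**Theorem 3.5.** *If $4d\ge h$, or if $\omega\ge\pi/(d+1)$, then two different admissible pairs have the same sum. Their backgrounds can be taken of tubal rank at most one.*

*Proof.* We construct matrices and repeat them in every band.

Suppose $4d\ge h$. Let $b\in\{0,1\}^n$ indicate the first $\lfloor h/2\rfloor$ indices of each interval. Put $u_i=(1+\omega)^{b_i}$ and $v_i=1/u_i$. Then $|(Du)_i|\le\omega u_i$ and $|(Dv)_i|\le\omega v_i$. Both $B=\mathbf 1\mathbf 1^T$ and $B'=uv^T$ are therefore $\omega$-smooth.

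The difference $\Delta=B'-B$ is nonzero exactly where $b_i\ne b_j$. In any row or column of a patch, these positions form a run of length at most $\lceil h/2\rceil$. Split $\Delta=\Delta_0+\Delta_1$ according to the parity of $i+j$. Each part has at most $\lceil h/4\rceil\le d$ entries per row and column of a patch, and $B+\Delta_0=B'-\Delta_1$.

Now suppose $\omega\ge\pi/(d+1)$. Let $u_i=\sin(\pi i/(d+1))$ for $i\le d$, and let $u_i=0$ otherwise. This is the first Dirichlet eigenvector of a path, so
$$\|Du\|\le2\sin\frac{\pi}{2(d+1)}\,\|u\|\le\frac{\pi}{d+1}\|u\|.\tag{3.3}$$
Both $(uu^T,0)$ and $(0,uu^T)$ are admissible. ∎

Below the density threshold, sufficient smoothness makes the decomposition unique and stable.

**Theorem 3.6.** *Let $4d<h$ and $h\omega\le\varepsilon/96$. Any two admissible pairs satisfy*
$$\|\mathcal B-\mathcal B'\|_F\le\frac{96}{\varepsilon}\,\|(\mathcal B+\mathcal S)-(\mathcal B'+\mathcal S')\|_F .$$

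We deduce this from the convergence theorem in section 4.2.

## 4. Algorithm and convergence analysis

### 4.1. Patchwise decoding and dictionary learning

The algorithm uses the patch size $h$, a parameter $\tau>0$, and a solver tolerance $\kappa\ge0$. It needs no estimate of the rank.

#### 4.1.1. Computing $\mathcal Y^{t+1}$

Subtract the current interaction from the data and fit an additive tensor:
$$\min_{\mathcal Y}\ \|\mathcal X-F\mathcal B^tF-\mathcal Y\|_{F,1}\quad\text{s.t.}\quad F\mathcal YF=0.\tag{4.1}$$
This splits into $K^2$ independent convex problems, one for each patch. We solve each to within $\kappa$ of its optimal value.

#### 4.1.2. Computing $\mathcal A^{t+1}$ and $\mathcal L^{t+1}$

For each Fourier slice $Y$ of $\mathcal Y^{t+1}$, put
$$\hat a=EYE,\qquad \hat b=FYE,\qquad \hat c=EYF .$$
Let $\Pi$ be the spectral projection of $4\tau^2\hat a^H\hat a-\hat b^H\hat b$ associated with its nonnegative eigenvalues. The corresponding slices of the dictionary and the coefficients are
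$$A=E+\hat T,\qquad L=EY,\qquad\text{where }\ \hat T=\hat b\Pi(\hat a\Pi)^\dagger.\tag{4.2}$$
The projection $\Pi$ removes directions in which the fine component is too large compared with the coarse one.

**Algorithm 4.1.**

*Input:* $\mathcal X,h,\tau,\kappa$. *Initialize:* $\mathcal B^0=0$. For $t=0,1,\dots$:

1. Compute $\mathcal Y^{t+1}$ from (4.1).
2. Compute $\mathcal A^{t+1}$ and $\mathcal L^{t+1}$ from (4.2).
3. Set $\mathcal B^{t+1}=\mathcal A^{t+1}*\mathcal L^{t+1}$ and $\mathcal S^{t+1}=\mathcal X-\mathcal B^{t+1}$.

Each patch problem is a second order cone program with $2h$ unknown spectra. For $\kappa>0$, it can be solved in time polynomial in $h$, $m$, and the logarithm of the ratio of the data norm to $\kappa$. Since $E$ has rank $K$, the eigendecompositions and pseudoinverses in Step 2 have size $K\times K$. Counting these at the usual cubic cost, Steps 2 and 3 take $O(n^2m(K+\log m))$ operations.

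### 4.2. Convergence analysis

The main result is Theorem 4.4. Its proof uses three lemmas, the first of which explains the constant $1/4$.

**Lemma 4.1.** *Let $\Omega\subseteq[h]^2$ have at most $d$ elements in each row and column, and let $e_{ij}=x_i+y_j\in\mathbb R^m$. Then*
$$\sum_{(i,j)\in\Omega}\|e_{ij}\|\le2\rho\sum_{i,j}\|e_{ij}\|.$$

*Proof.* The norm $\|v\|$ is a constant multiple of the mean of $|\langle g,v\rangle|$ over Gaussian vectors $g$. We may therefore assume $m=1$. Next,
$$|x_i+y_j|=\int_{\mathbb R}\big|\mathbf 1_{x_i>t}-\mathbf 1_{-y_j>t}\big|\,dt .$$
It suffices to prove $|\Omega\cap\Gamma|\le2\rho|\Gamma|$ for every set $\Gamma=(I\times J^c)\cup(I^c\times J)$.

Write $|I|=ah$ and $|J|=bh$. Complementing both sets leaves $\Gamma$ unchanged, so assume $a+b\le1$. Counting along the rows in $I$ and the columns in $J$ gives $|\Omega\cap\Gamma|\le\rho h^2(a+b)$. Since $2ab\le(a+b)^2/2\le(a+b)/2$,
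$$|\Gamma|=h^2(a+b-2ab)\ge h^2(a+b)/2 .\qquad∎$$

We next turn this $\ell_1$ inequality into a Frobenius norm bound whose constant is independent of the patch size and the number of bands.

**Lemma 4.2.** *Let $4d<h$. Let $s,z$ be $h\times h$ arrays of vectors in $\mathbb R^m$, with $s$ supported on a set $\Omega$ as in Lemma 4.1. If $e$ minimizes $f(e)=\sum_{i,j}\|s_{ij}+z_{ij}-e_{ij}\|$ over additive arrays to within $\kappa$, then*
$$\|e\|_F\le\frac{12}{\varepsilon}\big(\|z\|_F+\kappa\big).$$

*Proof.* Put
$$w_{ij}=\|z_{ij}\|+\frac{\kappa}{2h},\qquad \sigma=\frac{\|w\|_F}{h},\qquad M=\frac1{h^2}\sum_{i,j}\|e_{ij}\|.$$
The $(i,j)$ term of $f(e)-f(0)$ is at least $-\|e_{ij}\|$ on $\Omega$. Off $\Omega$ it is at least $\|e_{ij}\|-2\|z_{ij}\|$. Since $f(e)-f(0)\le\kappa$, Lemma 4.1 gives $\varepsilon h^2M\le2\sum_{i,j} w_{ij}$. Thus
$$M\le2\sigma/\varepsilon.\tag{4.3}$$

Write $e_{ij}=g+\xi_i+\zeta_j$ with $\sum_i\xi_i=\sum_j\zeta_j=0$. The column means $c_j=g+\zeta_j$ satisfy $\sum_j\|c_j\|\le hM$, and $\|g\|\le M$.

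Fix $i$. Subtracting $\xi_i$ from row $i$ gives another additive array, whose $i$th row is $(c_j)_j$. Comparing $e$ with this array by the same triangle inequalities, we obtain
$$(h-2d)\|\xi_i\|\le2\sum_j\|z_{ij}-c_j\|+\kappa\le2\sum_jw_{ij}+2hM .$$
Here $h-2d=h(1+\varepsilon)/2$. Taking the root mean square over $i$ and using (4.3),
$$\Big(\frac1h\sum_i\|\xi_i\|^2\Big)^{1/2}\le\frac4{1+\varepsilon}\Big(\sigma+\frac{2\sigma}\varepsilon\Big)\le\frac{8\sigma}\varepsilon .$$
The same bound holds for $\zeta$. The three components of $e$ are orthogonal, so
$$\|e\|_F^2\le(4+64+64)\,h^2\sigma^2/\varepsilon^2 .$$
Finally, $h\sigma\le\|z\|_F+\kappa/2$. ∎

The third lemma shows that the dictionary step predicts the interaction with an error that is smaller, by a factor $4\tau$, than the error of its input. No lower bound on singular values is needed.

**Lemma 4.3.** *Let $\mathcal B$ be $\omega$-smooth, with $h\omega\le\tau\le1/4$. Let $\mathcal A,\mathcal L$ be obtained by (4.2) from any additive tensor $\mathcal Y$, and put $\delta=\|\mathcal Y-\mathsf P\mathcal B\|_F$. Then*
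$$\|F(\mathcal A*\mathcal L-\mathcal B)F\|_F\le4\tau\delta,\qquad\|\mathcal A*\mathcal L-\mathcal B\|_F\le4\delta .$$

*Proof.* By Parseval's identity it suffices to treat one Fourier slice $B$. Put $a=EBE$, $b=FBE$, and $c=EBF$. Lemma 3.4 gives
$$b=Ta,\qquad c=aT',\qquad FBF=Tc .$$
Let $\delta_a,\delta_b,\delta_c$ be the Frobenius norms of $\hat a-a$, $\hat b-b$, and $\hat c-c$. Their squares sum to the squared input error in this slice, which we again denote by $\delta^2$. The matrix $\Delta=\hat b-T\hat a$ satisfies
$$\|\Delta\|_F\le\delta_b+\tau\delta_a .$$

By the definition of $\Pi$, we have $\|\hat b\Pi x\|\le2\tau\|\hat a\Pi x\|$ for all $x$. Lemma 2.2 gives
$$\|\hat T\|\le2\tau,\qquad\hat T\hat a\Pi=\hat b\Pi .$$
On the range of $\Pi'=I-\Pi$ the opposite inequality holds. Therefore
$$2\tau\|\hat a\Pi'\|_F\le\|\hat b\Pi'\|_F\le\tau\|\hat a\Pi'\|_F+\|\Delta\Pi'\|_F,$$
and so $\tau\|\hat a\Pi'\|_F\le\|\Delta\Pi'\|_F$.

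Now consider the orthogonal sum
$$(\hat T-T)\hat a=\Delta\Pi+(\hat T-T)\hat a\Pi'.$$
Since $\|\hat T-T\|\le3\tau$, its second term has norm at most $3\|\Delta\Pi'\|_F$. Hence
$$\|(\hat T-T)\hat a\|_F\le3\delta_b+3\tau\delta_a,\qquad\|(\hat T-T)a\|_F\le3\delta_b+6\tau\delta_a.\tag{4.4}$$

The range of $\hat T$ lies in the range of $F$. Thus the four blocks of $AL$ are $\hat a$, $\hat T\hat a$, $\hat c$, and $\hat T\hat c$. The interaction error is
$$\hat T\hat c-Tc=\hat T(\hat c-c)+(\hat T-T)aT' .$$
By (4.4), its norm is at most
$$\tau(2\delta_c+3\delta_b+6\tau\delta_a)\le\tau\sqrt{13+36\tau^2}\,\delta\le4\tau\delta .$$
Also $\hat T\hat a-b=(\hat T-T)\hat a+T(\hat a-a)$ has norm at most $3\delta_b+4\tau\delta_a\le\sqrt{10}\,\delta$. Summing over the four blocks,
$$\|AL-B\|_F^2\le\delta_a^2+10\delta^2+\delta_c^2+16\tau^2\delta^2\le12\delta^2 .\qquad∎$$

**Theorem 4.4.** *Assume (3.1) with $(\mathcal B^\natural,\mathcal S^\natural)$ admissible, and let*
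$$4d<h,\qquad h\omega\le\tau\le\varepsilon/96 .$$
*Put $\eta=\|\mathcal N\|_F+K\kappa$. The iterates of Algorithm 4.1 satisfy*
$$\|\mathcal B^t-\mathcal B^\natural\|_F\le4\Big(\frac{48\tau}{\varepsilon}\Big)^t\|\mathcal B^\natural\|_F+\frac{96\,\eta}{\varepsilon}.\tag{4.5}$$
*In particular, if $\eta=0$, then $(\mathcal B^t,\mathcal S^t)$ converges to $(\mathcal B^\natural,\mathcal S^\natural)$ with error $O(2^{-t})$.*

*Proof.* Set $\mathcal Y^0=0$. Applying (4.2) to $\mathcal Y^0$ produces $\mathcal B^0=0$, so Lemma 4.3 applies for every $t\ge0$. Let $\delta_t=\|\mathcal Y^t-\mathsf P\mathcal B^\natural\|_F$.

The data in (4.1) are
$$\mathcal X-F\mathcal B^tF=\mathsf P\mathcal B^\natural+\mathcal S^\natural+\mathcal Z,\qquad\mathcal Z=\mathcal N+F(\mathcal B^\natural-\mathcal B^t)F .$$
Lemma 4.3 gives $\|\mathcal Z\|_F\le\|\mathcal N\|_F+4\tau\delta_t$. Apply Lemma 4.2 to $\mathcal Y^{t+1}-\mathsf P\mathcal B^\natural$ on each of the $K^2$ patches. Minkowski's inequality yields
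$$\delta_{t+1}\le\frac{12}{\varepsilon}\big(\|\mathcal Z\|_F+K\kappa\big)\le\frac{48\tau}{\varepsilon}\,\delta_t+\frac{12\eta}{\varepsilon}.\tag{4.6}$$
Since $48\tau/\varepsilon\le1/2$ and $\delta_0\le\|\mathcal B^\natural\|_F$,
$$\delta_t\le(48\tau/\varepsilon)^t\|\mathcal B^\natural\|_F+24\eta/\varepsilon .$$
The second bound of Lemma 4.3 gives (4.5). The last assertion follows from $\mathcal S^t-\mathcal S^\natural=\mathcal N+\mathcal B^\natural-\mathcal B^t$. ∎

*Proof of Theorem 3.6.* Run the algorithm on $\mathcal X=\mathcal B'+\mathcal S'$ with $\tau=\varepsilon/96$ and $\kappa=0$. Its backgrounds converge to $\mathcal B'$. The same data have the form (3.1) for the pair $(\mathcal B,\mathcal S)$, with $\mathcal N=\mathcal X-\mathcal B-\mathcal S$. Let $t\to\infty$ in (4.5). ∎

**Remark 4.5.** Smoothness enters only through (3.2). The intervals can therefore be replaced by any given groups of $h$ rows and of $h$ columns for which (3.2) holds. This includes groups of similar rows that are not adjacent.

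### 4.3. A stopping criterion

By (4.6), $\delta_0\le\|\mathcal Y^1\|_F+\delta_0/2+12\eta/\varepsilon$. Also $\delta_t\le2^{-t}\delta_0+(1-2^{-t})24\eta/\varepsilon$. Together these give
$$\|\mathcal B^t-\mathcal B^\natural\|_F\le2^{3-t}\|\mathcal Y^1\|_F+96\eta/\varepsilon .\tag{4.7}$$
One may stop when the first term, which is computable, falls below the desired accuracy.

Suppose that $\mathcal N=0$ and that every anomalous tube has norm at least $g$. Once the right side of (4.7) is below $g/2$, the pixels with $\|\mathcal S^t_{ij}\|>g/2$ are exactly the anomalous ones.

## 5. Comparison with penalized models

In this section $\mathcal N=0$ and $4d<h$. The letters $c,C$ denote positive absolute constants.

Let $\psi,\varphi:\mathbb R_+\to\mathbb R_+$ be continuous, nondecreasing, concave, and zero only at zero. Following [21], put
$$\|\mathcal B\|_\psi=\frac1m\sum_{k,i}\psi\big(\sigma_i(\bar B^{(k)})\big),\qquad\Phi(\mathcal S)=\sum_{i,j}\varphi(\|\mathcal S_{ij}\|).$$
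With nonnegative weights, consider
$$\min\ \alpha_0\|\mathcal B\|_\psi+\sum_{u=1}^3\alpha_u\|\nabla_u\mathcal B\|_\psi+\Phi(\mathcal S)\quad\text{s.t.}\quad\mathcal X=\mathcal B+\mathcal S\tag{5.1}$$
and
$$\min\ \sum_{u=1}^3\alpha_u\|\nabla_u\mathcal A\|_\psi+\lambda\|\mathcal L\|_\psi+\Phi(\mathcal S)\quad\text{s.t.}\quad\mathcal X=\mathcal A*\mathcal L+\mathcal S.\tag{5.2}$$
Problem (5.1) includes tensor RPCA and t-CTV with tube sparsity, together with their concave variants. Problem (5.2) includes GNBRL with a dictionary of any size.

### 5.1. Effect of the gradient penalty

**Theorem 5.1.** *Let $(\mathcal B^\natural,\mathcal S^\natural)$ be admissible, and let $\mathcal B^\natural$ have at most $m_0\ge1$ nonzero Fourier slices. Suppose that, for some $\nu\ge1$, all vectors $u$ in Definition 3.1 also satisfy*
$$\|u\|_\infty\le\sqrt{\nu/n}\,\|u\|,\qquad\|D^TDu\|_\infty\le\omega\sqrt{\nu/n}\,\|Du\|.\tag{5.3}$$
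*If $15h\omega\nu\sqrt{m_0}<\varepsilon$, then $(\mathcal B^\natural,\mathcal S^\natural)$ is the unique solution of*
$$\min\ 3hn\sqrt m\,\big(\|\nabla_1\mathcal B\|_{TNN}+\|\nabla_2\mathcal B\|_{TNN}\big)+\|\mathcal S\|_{F,1}\quad\text{s.t.}\quad\mathcal X=\mathcal B+\mathcal S.\tag{5.4}$$

The proof is in Appendix A. The parameter $\nu$ plays the role of $\mu r$. The second inequality in (5.3) asks for second order smoothness, including flatness at the image boundary. Theorem 4.4 needs neither inequality.

### 5.2. Limits of concave penalties

Let $r\le K$ divide $n$, and put $\ell=n/r$. For $s\in[r]$, let $p_s$ take the values $\sin^2(\pi i/\ell)$, $i=0,\dots,\ell-1$, on the $s$th block of $\ell$ indices, and let it vanish elsewhere. On each interval of length $h$, let $q$ take the values $\sin(\pi i/(d+1))$, $i=1,\dots,d$, followed by zeros. Define $\mathcal B^\natural$ and $\mathcal S^\natural$ by repeating in every band the matrices
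$$B^\natural=\sum_{s=1}^rp_sp_s^T,\qquad S^\natural=qq^T.\tag{5.5}$$

The tensor $\mathcal S^\natural$ is $(d,h)$-sparse. The vectors $p_s$ have disjoint supports, as do the vectors $Dp_s$. Moreover,
$$\|p_s\|\asymp\ell^{1/2},\qquad\|Dp_s\|\asymp\ell^{-1/2},\qquad\|D^TDp_s\|_\infty\le C\ell^{-2},\tag{5.6}$$
and $D^TDp_s$ is supported on block $s$ and at most one further index. Thus $\mathcal B^\natural$ has tubal rank $r$ and bounded incoherence. It satisfies Definition 3.1 and (5.3) with $\omega=Cr/n$, $\nu=Cr$, and $m_0=1$.

**Theorem 5.2.** *For the scene (5.5), the following statements hold for all $\psi$, $\varphi$, and weights.*

1. *If $r>C/\rho^2$ and $\alpha_1=\alpha_2=0$, no global minimizer of (5.1) has anomaly part $\mathcal S^\natural$.*
2. *If $r>C\sqrt{n/h}\,/\rho^2$, no global minimizer of (5.1) or (5.2) has anomaly part $\mathcal S^\natural$.*

The proof is in Appendix B. Table 1 combines Theorems 4.4, 5.1, and 5.2.

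**Table 1.** *Recovery of the scenes (5.5) at a fixed density $\rho<1/4$. Constants depend only on $\rho$.*

| Method | Result |
|---|---|
| Tensor RPCA, any concave penalties and weights | fails for $r\gtrsim1$ |
| t-CTV or GNBRL, any concave penalties and weights | fails for $r\gtrsim\sqrt{n/h}$ |
| Convex t-CTV (5.4) | succeeds for $r\lesssim\sqrt{n/h}$ |
| Algorithm 4.1 | succeeds for $r\lesssim n/h$ |

## 6. Conclusions and future work

For backgrounds with sufficiently smooth singular subspaces, arbitrary anomalies can be removed exactly if and only if their row and column density within patches is below $1/4$. Alternating a patchwise convex fit with a closed form dictionary update attains this threshold, independently of the rank and the number of bands.

The constant $96$ has not been optimized, and we report no experiments. The noise bound is a worst case bound and does not use averaging of random noise. Strongly textured backgrounds are covered only through the error term $\mathcal N$. Natural next steps are statistical rates, a data driven choice of $h$, and the optimal dependence of the smoothness condition on $1-4\rho$.

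## Appendix A. Proof of Theorem 5.1

Consider a feasible pair $(\mathcal B^\natural+\mathcal H,\mathcal S^\natural-\mathcal H)$. Write $\|\cdot\|_1$ for $\|\cdot\|_{F,1}$, and put $\theta=\omega\nu\sqrt{m_0}$. Every tensor satisfies
$$\|\mathcal Z\|_1\le n\|\mathcal Z\|_F\le n\sqrt m\,\|\mathcal Z\|_{TNN}.\tag{A.1}$$

For corresponding Fourier slices $B,H$ of $\mathcal B^\natural,\mathcal H$, let $R$ and $P$ be the orthogonal projections onto the column spaces of $DB$ and $B^H$. Define tensors $\mathcal G,\mathcal G_1,\mathcal G_\perp,\mathcal V$ by the slices
$$RDHP,\qquad RDH,\qquad(I-R)DH(I-P),\qquad HP,$$
respectively. Put $g=n\sqrt m\,\|\mathcal G_\perp\|_{TNN}$.

For coordinate vectors $e_i,e_j$, the assumptions give
$$\|Pe_j\|\le\sqrt{\nu/n},\qquad\|DPe_j\|\le\omega\sqrt{\nu/n},\qquad\|RDe_i\|\le\omega\sqrt{\nu/n}.$$
The last inequality uses $\langle Du,De_i\rangle=(D^TDu)_i$.

Suppose first that $\mathcal H$ has a single nonzero tube $x$. Then $\mathcal G_1$ is supported on one column and $\nabla_2\mathcal V$ on one row. Each has Frobenius norm at most $\omega\sqrt{\nu/n}\,\|x\|$. The tensor $\mathcal G$ has at most $m_0$ nonzero slices, with nuclear norms at most $|\bar x_k|\omega\nu/n$. Cauchy–Schwarz and summation over tubes now give, for every $\mathcal H$,
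$$\max\big\{\|\mathcal G_1\|_1,\ \|\nabla_2\mathcal V\|_1,\ n\sqrt m\,\|\mathcal G\|_{TNN}\big\}\le\theta\|\mathcal H\|_1.\tag{A.2}$$

We have $\|F\mathcal Z\|_1\le2\|\mathcal Z\|_1$. Telescoping differences within each interval also gives $\|F\mathcal Z\|_1\le\frac h2\|\nabla_1\mathcal Z\|_1$. The analogous bounds hold for multiplication on the right. Since $\nabla_1(\mathcal H-\mathcal V)=\mathcal G_1-\mathcal G+\mathcal G_\perp$, (A.1) and (A.2) imply
$$\|F\mathcal HF\|_1\le h\big(\|\nabla_1(\mathcal H-\mathcal V)\|_1+\|\nabla_2\mathcal V\|_1\big)\le h(3\theta\|\mathcal H\|_1+g).$$

Let $\mathcal H_\Omega$ be the restriction of $\mathcal H$ to the anomalous pixels. Lemma 4.1 applied to $\mathsf P\mathcal H$ gives $\|\mathcal H_\Omega\|_1\le2\rho\|\mathcal H\|_1+\frac32\|F\mathcal HF\|_1$. Consequently
$$\|\mathcal S^\natural-\mathcal H\|_1-\|\mathcal S^\natural\|_1\ge\|\mathcal H\|_1-2\|\mathcal H_\Omega\|_1\ge(\varepsilon-9h\theta)\|\mathcal H\|_1-3hg.\tag{A.3}$$

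Apply the pinching inequality $\|M\|_*\ge\|RMP\|_*+\|(I-R)M(I-P)\|_*$ to $M=D(B+H)$. It yields
$$\|\nabla_1(\mathcal B^\natural+\mathcal H)\|_{TNN}-\|\nabla_1\mathcal B^\natural\|_{TNN}\ge\|\mathcal G_\perp\|_{TNN}-\|\mathcal G\|_{TNN}.$$
By (A.2), the first weighted gradient term of (5.4) increases by at least $3hg-3h\theta\|\mathcal H\|_1$. The same argument for conjugate transposed slices shows that the second increases by at least $-3h\theta\|\mathcal H\|_1$.

Adding (A.3), the objective increases by at least $(\varepsilon-15h\theta)\|\mathcal H\|_1$. This is positive unless $\mathcal H=0$. ∎

## Appendix B. Proof of Theorem 5.2

We have $\|q\|^2=K(d+1)/2\in[\rho n/2,\rho n]$. By (3.3), $\|Dq\|\,\|q\|\le\pi K/2$.

The entries of both matrices in (5.5) lie in $[0,1]$. Put $\varphi_1=\varphi(\sqrt m)>0$. Monotonicity and concavity give
$$\Phi(\mathcal B^\natural)\le\frac{n^2}r\varphi_1,\qquad\Phi(\mathcal S^\natural)\ge\Big(\sum_iq_i\Big)^2\varphi_1\ge\frac{\rho^2n^2}4\varphi_1.\tag{B.1}$$

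Suppose that a global minimizer has anomaly part $\mathcal S^\natural$, and let $J$ be the value of its remaining penalties. Comparison with the zero background, together with subadditivity of $\Phi$, gives $J\le\Phi(\mathcal B^\natural)$.

Assume that $\mathcal S^\natural$ can be represented as a background at cost at most $\Lambda J$. Exchanging the roles of the two components then gives $\Phi(\mathcal S^\natural)\le(\Lambda+1)\Phi(\mathcal B^\natural)$. By (B.1),
$$\rho^2r\le4(\Lambda+1).\tag{B.2}$$
It remains to bound $\Lambda$. We use $\psi(tx)\le t\psi(x)$ for $t\ge1$.

*Problem (5.1).* The spectral gradient vanishes on both tensors, and only their first Fourier slices are nonzero.

The slice of $\mathcal B^\natural$ has $r$ singular values of order $m\ell$. The slice of $\mathcal S^\natural$ has one, of size at most $mr\ell$. Hence $\|\mathcal S^\natural\|_\psi\le C\|\mathcal B^\natural\|_\psi$.

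For $u=1,2$, the slice of $\nabla_u\mathcal B^\natural$ has $r$ singular values of order $m$. The slice of $\nabla_u\mathcal S^\natural$ has one, of size at most $CmK$. Hence $\|\nabla_u\mathcal S^\natural\|_\psi\le C(K/r)\|\nabla_u\mathcal B^\natural\|_\psi$.

We may therefore take $\Lambda=C$ when $\alpha_1=\alpha_2=0$, and $\Lambda=CK/r$ in general. Then (B.2) forces $r\le C/\rho^2$ and $r\le C\sqrt K/\rho$, respectively.

*Problem (5.2).* Let $\mathcal B^\natural=\mathcal A*\mathcal L$ be the minimizing factorization. Put
$$v=\frac{Dp_1}{\|Dp_1\|^2},\qquad M=qv^TD,\qquad M'=\frac{p_1q^T}{\|p_1\|^2},\qquad\gamma=\frac{\|M'\|}{\sqrt K}.$$
Since $MB^\natural M'=qq^T$,
$$\mathcal S^\natural=(\gamma M\mathcal A)*(\gamma^{-1}\mathcal LM').$$
Moreover, $\nabla_1(M\mathcal A)=(Dq)v^T\nabla_1\mathcal A$, and $\nabla_u(M\mathcal A)=M\nabla_u\mathcal A$ for $u=2,3$.

By (5.6), $\|v\|\le C\ell^{1/2}$, and both $\|M\|$ and $\|M'\|$ are at most $C\|q\|\ell^{-1/2}$. Thus
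$$\|(Dq)v^T\|\,\|M'\|\le CK,\qquad\|M\|\,\|M'\|\le Cr\le CK .$$
Every singular value that enters the penalties of the new factorization is therefore at most $C\sqrt K$ times the corresponding old one. We may take $\Lambda=C\sqrt K$, and (B.2) forces $r\le C\sqrt K/\rho^2$. ∎
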